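# The Worst-Case Price of a Latent Reward Scale for Warm-Started Bandits with I.I.D. Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bandit pre-trained in one reward unit must be recalibrated before it is deployed in another. The natural benchmark is the same bandit given the correct conversion factor. We determine, up to constant factors, how closely this benchmark can be approached in the worst case. We assume i.i.d. contexts, mean rewards in $[-1,1]$, standard Gaussian noise and a latent scale in $[1/2,1]$, and we let the dimension and number of arms grow with the horizon $T$. Suppose that a warm-started learner, whenever it is told the scale, has $n$-round regret at most a known curve $\rho(n)$. Then the best regret that can be guaranteed without the scale has order $\min_{n\le T^{2/3}}\{T\rho(n)/n+n^{1/4}\sqrt T\}$. Bounded regret becomes $T^{3/5}$, and $\sqrt T$ regret becomes $T^{2/3}$. A black-box algorithm attains this rate. The lower bound applies to every algorithm, even after $T$ free recalibration rounds. For curves up to $2\sqrt n$, it holds with fixed arms when the benchmark is greedy, LinUCB or linear Thompson sampling, with a fixed exploration multiplier and a nearly rank-one prior covariance. For contexts that are not i.i.d., bounded regret can become linear.**

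***Index Terms*—contextual bandits, warm-start, reward scaling, lower bounds, model selection**

## I. Introduction

Pre-training can spare a contextual bandit much of its early exploration. In applications such as database tuning, however, pre-training and deployment may measure rewards in different units. Oetomo, Perera, Borovica-Gajic and Rubinstein [1] model this mismatch by a latent scalar $\kappa$. Their method estimates $\kappa$ in a recalibration phase and passes the rescaled warm start to a standard bandit. It places no restriction on how the warm start was obtained.

The experiments of [1] compare this method with the same bandit given the true $\kappa$ (Figs. 2 and 4 there), and interpret the difference as the gain available from better estimation. The accompanying regret bound and confidence ellipsoid do not address that comparison, and the design of the recalibration phase is left open. Since only one number is missing, one might hope that a good design would come within about $\sqrt T$ of the benchmark.

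Earlier work treats neighbouring questions. Imperfect pre-training is studied in [2], [3], hints about the best action in [4], and biased offline data in [5], [6]. In [7] the unknown quantity is the range of the rewards, and there is no warm start.

The closest general results concern model selection, since each guess of $\kappa$ defines a base learner. The methods of [8] and [9] combine $M$ base learners, with bounds that include a term $\sqrt{MT}$. A grid of scales fine enough for $T$ rounds has about $\sqrt T$ points, which makes this term $T^{3/4}$. In the other direction, [9] shows that $\sqrt T$ regret can be unavoidable even when one base learner has logarithmic regret. A continuous hyperparameter is tuned in [10], under a Lipschitz assumption on performance that we do not make.

We find the exact order of the best guarantee for i.i.d. contexts, bounded means and Gaussian noise, in terms of a known regret curve that the benchmark satisfies at every scale. For a bounded curve the answer is $T^{3/5}$, strictly between the two rates above. The lower bound uses about $T^{1/5}$ arms, and holds for standard linear bandits started from a suitable mean and covariance. Thus no estimator of $\kappa$ and no recalibration design can come within $\sqrt T$ of the benchmark on all instances.

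Several ingredients are borrowed. Our algorithm replays a learner's earlier policies, as in [9]. It runs MOSS [11] in doubling epochs and carries forward the empirical mixture of plays, as in [12]. The lower bound encodes the best arm in reward levels, a device familiar from structured bandits [13], [14], and ends with the change of measure of [15]. One benchmark uses known means to obtain bounded regret, as in [16]. Our contribution is to determine how much a latent scale can hide, and to recover it at matching cost.

## II. Background: Warm-Started Linear Bandits

In round $t$ the bandit:

1) receives a *menu* of contexts $x_t(1),\dots,x_t(k)$ in the unit ball of $\mathbb R^d$;
2) pulls an arm $i_t$; and
3) observes $r_t=\theta_\star^Tx_t(i_t)+\epsilon_t$.

Except in Section IV-B, menus are i.i.d. from a distribution $\mathcal D$. The noises are i.i.d. $\mathcal N(0,1)$ and independent of the menus. We measure expected regret,
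$$Reg(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\theta_\star^Tx_t(i)-\theta_\star^Tx_t(i_t)\Big).$$

A *policy* $\pi$ is a possibly randomised map from menus to arms. Let $V(\pi)$ be its mean reward on a fresh menu, and let $V_\star$ be the largest such value. The *gap* of $\pi$ is $g(\pi)=V_\star-V(\pi)$.

In the framework of [1], [2], pre-training supplies an estimate $\hat\mu$ and a covariance $\hat\Sigma$. A learner told that the scale is $a$ starts from the prior
$$\mathcal N\big(a\hat\mu,\ a^2\hat\Sigma+\alpha^{-1}I\big),\tag{1}$$
where $\alpha>0$ is a hyperparameter. After $t$ rounds it holds the posterior $\mathcal N(\hat\theta_t,\Sigma_t)$. We call the following rules the *standard learners*. The multiplier $\beta\ge0$ is fixed, as in the experiments of [1].

*a) Greedy:* maximise $\hat\theta_t^Tx$.

*b) LinUCB [17]:* maximise $\hat\theta_t^Tx+\beta\sqrt{x^T\Sigma_tx}$.

*c) LinTS [18]:* maximise $(\hat\theta_t+\beta\Sigma_t^{1/2}\eta_t)^Tx$, where $\eta_t$ is a fresh standard normal vector.

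We also use the following result [19, Theorem 9.1]. On a $K$-armed stochastic bandit with 1-subgaussian noise, MOSS with horizon $N$ has expected regret at most $39\sqrt{KN}$ plus the sum of the arms' gaps.

## III. The Price of Recalibration

We first formalise the benchmark and describe an algorithm that competes with it. We then prove matching upper and lower bounds. The letter $C$ denotes an absolute constant that may change between lines.

### A. The Known-Scale Benchmark

Write
$$\theta_\star=\kappa\mu_\star,\qquad \|\mu_\star\|\le1,\qquad \kappa\in[\kappa_0,1],$$
where $\kappa_0>0$. The vector $\mu_\star$ is the deployment parameter in pre-training units, so it includes any drift. The noise does not depend on $\kappa$.

A *warm-started learner* is a family $m=(m_a)_{a\in[\kappa_0,1]}$ of bandit algorithms. The output of pre-training is built into $m$, and $m_a$ is the version told that the scale is $a$.

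A *curve* is a nondecreasing function $\rho$ on the positive integers such that $\rho(n)/n$ is nonincreasing and $\rho(1)=2$, the largest possible regret in one round. We say that $m$ *has curve $\rho$ on $(\mathcal D,\mu_\star)$ up to $T$* if
$$Reg(n)\le\rho(n)\quad\text{when } m_a\text{ is run on the parameter } a\mu_\star,$$
for all $a\in[\kappa_0,1]$ and $n\le T$. In words, the warm start works whenever the units are converted correctly. Requiring this for every $a$ rules out learners that read the best arm from the digits of $\kappa$.

Our bounds are stated in terms of
$$\Lambda_\rho(T)=\min_{n\in\mathbb N,\ 1\le n\le T^{2/3}}\left\{\frac{T\rho(n)}n+n^{1/4}\sqrt T\right\}.\tag{2}$$

### B. Recalibration by Short Trials

Algorithm 1 forms no estimate of $\kappa$. Over $n$ rounds, two scales at distance much less than $1/\sqrt n$ are statistically indistinguishable. It therefore suffices to try about $\sqrt n$ scales for $n$ rounds each. A trial is stopped if it falls too far behind the incumbent policy, and MOSS then selects among the resulting policies.

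We regard a learner's randomness as a seed drawn when it starts. Its state before each round then defines a policy, which can be stored and replayed without updates. A mixture of policies draws a component afresh in each round.

**Algorithm 1** Recalibration by Short Trials

```
Require: learner m, curve ρ, lower limit κ₀
 1: π ← any policy
 2: for j = 0, 1, 2, ... do
 3:    N ← 2^j;  n ← a minimiser in (2) for Λ_ρ(N)
 4:    M ← ⌈20√n⌉;  B ← 40ρ(n) + 18√n
 5:    play π for n rounds;  v ← average reward
 6:    for each a in {1/M, 2/M, ..., 1} with a ≥ κ₀ do
 7:       run a fresh copy of m_a for n rounds, stopping early
          once the sum of (v − reward) in this trial exceeds B
 8:       π^a ← uniform mixture of the policies used in the trial
 9:    end for
10:    run MOSS for N rounds on the arms π and (π^a),
       feeding it the rewards divided by √2
11:    π ← mixture of these policies, weighted by their play counts
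12: end for
```

**Lemma 1.** *Suppose that $m$ has curve $\rho$ on $(\mathcal D,\mu_\star)$ up to $T$. Condition on the history before an epoch with $N\le T$, and let $G=g(\pi)$ be the incumbent's gap. Then:*

1) *with probability at least $9/10$, some $\pi^a$ has gap at most $40\rho(n)/n$;*
2) *each trial has expected regret at most $nG+40\rho(n)+23\sqrt n$.*

*Proof.* Let $a=\lceil\kappa M\rceil/M$. This is a grid point, and $0\le a-\kappa\le1/M$. For the analysis, extend its trial to all $n$ rounds, and let $\pi_1,\dots,\pi_n$ be its policies.

Under the parameter $a\mu_\star$, a policy $\pi_s$ has gap $(a/\kappa)g(\pi_s)\ge g(\pi_s)$. Each menu is independent of the policy applied to it. Hence $\mathbb E\sum_sg(\pi_s)\le\rho(n)$ under that parameter.

The laws of the extended trial under $a\mu_\star$ and $\kappa\mu_\star$ have KL divergence at most $n(a-\kappa)^2/2\le1/800$. By Pinsker's inequality, their total variation distance is at most $1/40$. Markov's inequality now shows that, under the true parameter,
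$$\sum_{s\le n}g(\pi_s)\le40\rho(n)\tag{3}$$
fails with probability at most $1/20$.

Given the policy, each reward has variance at most 2. By the inequalities of Kolmogorov and Chebyshev, each of
$$\max_{s\le n}\sum_{u\le s}\big(V(\pi_u)-r_u\big)\le9\sqrt n,\qquad n(v-V_\star)\le9\sqrt n\tag{4}$$
fails with probability at most $2/81$. The three failure probabilities sum to less than $1/10$. When (3) and (4) hold, every $s\le n$ satisfies
$$\sum_{u\le s}(v-r_u)=s(v-V_\star)+\sum_{u\le s}g(\pi_u)+\sum_{u\le s}\big(V(\pi_u)-r_u\big)\le B.$$
The trial is then completed, and (3) gives the first claim.

For the second claim, take any trial and let $\tau\le n$ be its length. By optional stopping, its expected regret is $\mathbb E\sum_{s\le\tau}(V_\star-r_s)$. Since the trial was not stopped earlier, $\sum_{s<\tau}(v-r_s)\le B$. Therefore
$$\sum_{s\le\tau}(V_\star-r_s)\le n|V_\star-v|+B+2+|\epsilon_\tau|.$$
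We have $\mathbb E|V_\star-v|\le G+\sqrt{2/n}$ and $\mathbb E|\epsilon_\tau|\le(\mathbb E\sum_{s\le\tau}\epsilon_s^2)^{1/2}\le\sqrt n$. The claim follows. □

### C. Regret Analysis

**Theorem 2.** *Suppose that menus are i.i.d., the noise is standard Gaussian, and $m$ has curve $\rho$ on $(\mathcal D,\mu_\star)$ up to $T$. Then for every $\kappa\in[\kappa_0,1]$, Algorithm 1 satisfies*
$$Reg(T)\le C\Lambda_\rho(T).$$
*The constant does not depend on $d$, $k$, $\kappa_0$, $m$ or $\rho$.*

*Proof.* Let $G_j$ be the incumbent's gap at the start of epoch $j$. Put $y_j=2^j\,\mathbb EG_j$ and $\Lambda_j=\Lambda_\rho(2^j)$. Epochs $0,\dots,J$, where $J=\lfloor\log_2T\rfloor$, cover the first $T$ rounds. It suffices to bound their total regret.

*1) The Selection Step:* Line 10 is a stochastic bandit with $K\le22\sqrt n$ arms. A centred reward is $\sqrt2$-subgaussian, because it is the sum of Gaussian noise and an independent variable with range at most 2. The regret of MOSS against its best arm is thus at most
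$$39\sqrt{2KN}+2K\le Cn^{1/4}\sqrt N.$$

The incumbent is one of the arms. By Lemma 1, the best arm has expected gap at most $40\rho(n)/n+\mathbb EG_j/10$. By line 11, the expected regret of line 10 equals $N\,\mathbb EG_{j+1}=y_{j+1}/2$. Hence
$$y_{j+1}\le y_j/5+C\Lambda_j.$$
Summing over $j$ and using $y_0\le2\le\Lambda_0$ gives
$$\sum_{j=0}^{J+1}y_j\le C\sum_{j=0}^J\Lambda_j.\tag{5}$$

*2) The Trials:* There are at most $21\sqrt n$ trials. By Lemma 1, lines 5–9 have expected regret at most
$$C\big(n^{3/2}\,\mathbb EG_j+\sqrt n\,\rho(n)+n\big).$$
Since $n^{3/2}\le N$, the three terms are at most $y_j$, $N\rho(n)/n$ and $n^{1/4}\sqrt N$ respectively. Together with (5), this gives $Reg(T)\le C\sum_{j\le J}\Lambda_j$.

*3) Summing over Epochs:* Let $n$ attain $\Lambda_\rho(T)$, and let $N\le T$. The integer $n'=\min\{n,\lfloor N^{2/3}\rfloor\}$ is feasible for $\Lambda_\rho(N)$ and satisfies
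$$\tfrac n2(N/T)^{2/3}\le n'\le n.$$
As $\rho$ is nondecreasing, substituting $n'$ gives $\Lambda_\rho(N)\le2(N/T)^{1/3}\Lambda_\rho(T)$. So $\sum_{j\le J}\Lambda_j\le C\Lambda_\rho(T)$. □

### D. A Matching Lower Bound

The next result applies to all algorithms, whether or not they use $m$ as a black box.

**Theorem 3.** *Let $\kappa_0=1/2$ and fix $\beta\ge0$. There is $c>0$, depending only on $\beta$, with the following property. For every curve $\rho$ and horizon $T$, there are $d$, $k$, a menu distribution $\mathcal D$, a learner $m$ and a finite set $\mathcal I$ of pairs $(\kappa,\mu_\star)$ such that:*

1) *$m$ has curve $\rho$ on $(\mathcal D,\mu_\star)$ up to $T$ for every pair in $\mathcal I$;*
2) *every algorithm that is not told $\kappa$ has $Reg(T)\ge c\Lambda_\rho(T)$ on some pair in $\mathcal I$. This holds even if it knows $\mathcal D$, $m$ and $\mathcal I$, and first plays $T$ recalibration rounds whose regret is not counted.*

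*If $\rho(\lfloor T^{2/3}\rfloor)\le2T^{1/3}$, the menu can be fixed and $m$ can be any one of the standard learners, with $\hat\Sigma$ of rank one and $\alpha$ sufficiently large.*

The idea is that the overall reward level, read in pre-training units, indicates where the best arm is. The latent scale makes that level the same in every instance.

*Proof.* We describe a family with parameters $M\ge2$, $L\ge1$ and $\Delta\in(0,1/2]$, and choose these parameters at the end.

*1) The Instances:* Let $e_1,\dots,e_4$ and $f_{i,l}$, for $i\in[M]$ and $l\in[L]$, be orthonormal. Put $s_i=(i-1)/M$ and $\zeta=\min\{\Delta,1/(2\sqrt T)\}$. Define $k=ML$ contexts and one reference context by
$$x_{i,l}=\tfrac13\big(e_1+e_2+s_ie_3+s_i^2e_4+f_{i,l}\big),\qquad x_\circ=\tfrac13(e_1+e_2).$$
With probability $q\in\{1/2,1\}$ the menu consists of all the $x_{i,l}$. Otherwise every arm has context $x_\circ$, and we call the round a *reference round*.

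Set
$$\hat\mu=\tfrac12(e_1-\zeta e_4),\qquad w=\tfrac12(e_2+2\zeta e_3),\qquad\hat\Sigma=ww^T.$$
For $j\in[M]$ and $h\in[L]$, instance $(j,h)$ has
$$\mu_\star=\hat\mu+s_jw+\tfrac\Delta2f_{j,h},\qquad\kappa=\frac1{1+s_j}.$$
All contexts and parameters have norm at most 1, and $\kappa\in[1/2,1]$. For every real $z$,
$$(\hat\mu+zw)^Tx_{i,l}=\tfrac16\big[1+z+\zeta\big(z^2-(z-s_i)^2\big)\big].\tag{6}$$

The mean $\mu_\star^Tx_{i,l}$ equals (6) at $z=s_j$, plus $\Delta/6$ if $(i,l)=(j,h)$. Thus $x_{j,h}$ is optimal under $a\mu_\star$ for every $a\in[1/2,1]$. We call a pull of any other $x_{i,l}$ a *mistake*. Each mistake costs between $\Delta/12$ and $\Delta/3$, and reference rounds cost nothing.

*2) Regret without the Scale:* We claim that if
$$k\ge2\Delta^2T,\tag{7}$$
then every algorithm has regret at least $\Delta T/144$ on some instance.

Let $Q$ be the law of all $2T$ rounds under the parameter $e_1/2$, for which every mean is $1/6$. Let $P_{j,h}$ be their law in instance $(j,h)$. By (6) and the choice of $\kappa$, the means in that instance differ from $1/6$ by at most $(\zeta+\Delta)/6$ at $x_{j,h}$, and by at most $\zeta/6$ elsewhere. The chain rule for KL divergence gives
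$$\frac1k\sum_{j,h}\mathrm{KL}(Q\,\|\,P_{j,h})\le\frac{2T\zeta^2+2T\Delta^2/k}{36}\le\frac1{24}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/6$.

Consider the expected number of pulls of $x_{j,h}$ in the $T$ counted rounds. Its average over $(j,h)$ is $qT/k$ under $Q$, and hence at most $qT/k+T/6$ under the laws $P_{j,h}$. The average expected number of mistakes is therefore at least
$$qT(1-1/k)-T/6\ge T/12.$$
This proves the claim.

*3) Standard Learners with the Scale:* Suppose that $L=1$, $q=1$ and $\Delta M\le1/4$. We show that each standard learner $m_a$, run on $a\mu_\star$, makes at most $C_\beta M^2$ expected mistakes in $T$ rounds. Here $C_\beta$ denotes a constant depending only on $\beta$.

First set $\alpha^{-1}=0$. The prior (1) is then the law of $a(\hat\mu+zw)$ with $z\sim\mathcal N(0,1)$. Let $x_t$ be the context pulled in round $t$, and put $u_t=aw^Tx_t\in[a/6,1/3]$. Then
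$$r_t-a\hat\mu^Tx_t=s_ju_t+b_t+\epsilon_t,\qquad b_t=\tfrac{a\Delta}6\mathbb 1\{i_t=j\}\in[0,\Delta u_t].$$
After $t$ rounds, the posterior of $z$ has precision and mean
$$I_t=1+\sum_{\ell\le t}u_\ell^2\ge\frac{t+1}{144},\qquad\hat z_t=\frac1{I_t}\sum_{\ell\le t}u_\ell\big(r_\ell-a\hat\mu^Tx_\ell\big).$$

In round $t+1$, each standard learner maximises (6) at $z=\hat z_t+\xi_t/\sqrt{I_t}$. For greedy, $\xi_t=0$. For LinUCB, $\xi_t=\beta$, because $w^Tx>0$ for every arm. For LinTS, $\xi_t$ is $\beta$ times a standard normal variable. By (6), the learner pulls an arm whose $s_i$ is nearest to $z$. Moreover,
$$|z-s_j|\le\Delta+W_t,\qquad W_t=\frac{1+|\sum_{\ell\le t}u_\ell\epsilon_\ell|}{I_t}+\frac{|\xi_t|}{\sqrt{I_t}}.$$

The martingale $\sum_{\ell\le t}u_\ell\epsilon_\ell$ is subgaussian with variance proxy $t/9$. Consequently $\mathbb EW_t^4\le C_\beta/(t+1)^2$. A mistake requires $|z-s_j|\ge1/(2M)$, and hence $W_t\ge1/(4M)$. By Markov's inequality, the expected number of mistakes is at most
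$$1+\sum_{t\ge1}\min\Big\{1,\frac{C_\beta M^4}{(t+1)^2}\Big\}\le C_\beta M^2.$$
This bound holds whichever arm is pulled first.

We now pass to finite $\alpha$. Fix $j$, $a$ and the first arm. At $\alpha^{-1}=0$, a tie in rounds $2,\dots,T$ has probability zero, since the latest noise enters $z$ with a nonzero coefficient. Given the noises, the sampling vectors and the earlier arms, all indices are continuous in $(a,\alpha^{-1})$. Almost surely, therefore, the sequence of arms is constant near $(a,0)$.

By bounded convergence, the expected number of mistakes in $T$ rounds is continuous at $(a,0)$. The interval $[1/2,1]$ is compact, and there are finitely many choices of $j$ and of the first arm. So the bound, increased by one, holds for all $a$ and $j$ once $\alpha$ is sufficiently large.

*4) A Learner for General $L$:* Suppose that $q=1/2$. We construct $m_a$ making at most $C(M^2+L/\Delta^2)$ expected mistakes on $a\mu_\star$.

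After each reference round, $m_a$ chooses $\hat\jmath$ so that $a(1+s_{\hat\jmath})/6$ is nearest to the average reference reward. In the other rounds it searches among $x_{\hat\jmath,1},\dots,x_{\hat\jmath,L}$. It starts this search after the first reference round, and restarts it whenever $\hat\jmath$ changes. Before the first reference round it plays arbitrarily.

Index the reference rounds by $1,2,\dots$, and let $U$ be the last one after which $\hat\jmath\ne j$, with $U=0$ if there is none. An error requires the average reference noise to have magnitude at least $b=1/(24M)$. The maximal inequality for exponential martingales gives $\Pr(U\ge u)\le2e^{-ub^2/2}$, so $\mathbb EU\le CM^2$.

The final restart occurs at reference round $U+1$, after $2(\mathbb EU+1)$ rounds in expectation. Its time depends only on the menus and the reference noises. It is thus independent of the noises seen by the search.

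The search uses the numbers
$$\nu=a(1+s_{\hat\jmath}+\zeta s_{\hat\jmath}^2)/6,\qquad\gamma=a\Delta/6.$$
It cycles through its $L$ arms. It leaves an arm when the sum $S$ of $r-\nu-\gamma/2$ over the current visit falls below $-1/\gamma$. After the final restart, the optimal arm has mean $\nu+\gamma$ and the other searched arms have mean $\nu$.

For $t\ge4/\gamma^2$, a visit to a suboptimal arm exceeds $t$ pulls with probability at most $e^{-\gamma^2t/32}$. Its expected length is therefore at most $C/\gamma^2$. On the optimal arm, $e^{-\gamma S}$ is a martingale with mean one, so a visit ends with probability at most $1/e$. Fewer than two cycles are begun in expectation, and the search makes at most $CL/\Delta^2$ expected mistakes.

*5) Choosing the Parameters:* Let $n_0$ be the largest integer $n\le T^{2/3}$ with $T\rho(n)/n\ge n^{1/4}\sqrt T$. It exists because $n=1$ qualifies. Put $\sigma=\rho(n_0)/n_0\le2$, so that $\Lambda_\rho(T)\le2\sigma T$. For a constant $c_0\le1/36$, set
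$$\Delta=c_0\sigma,\qquad M=\lceil2\sqrt{n_0}\rceil\le3\sqrt{n_0},\qquad L=\lceil\Delta^2M^2\rceil.$$

If $\Delta M\le1/4$, then $L=1$ and we use Step 3. Otherwise $L/\Delta^2\le17M^2$ and we use Step 4. In both cases $m_a$ makes at most $C_1n_0$ expected mistakes, where $C_1$ depends only on $\beta$. Take $c_0=\min\{1/36,1/C_1\}$. For $n\le T$, the regret of $m_a$ is then at most
$$\tfrac\Delta3\min\{n,C_1n_0\}\le\sigma\min\{n,n_0\}\le\rho(n).$$
The last inequality uses the two monotonicity properties of a curve. This proves the first assertion.

To verify (7), we distinguish two cases.

- If $n_0=\lfloor T^{2/3}\rfloor$, then $n_0\ge T^{2/3}/2$. Hence $M^3\ge2T$, and $k\ge\Delta^2M^3\ge2\Delta^2T$.
- Otherwise $n_0+1$ violates the inequality defining $n_0$. Since $\rho(n_0+1)/(n_0+1)\ge\sigma/2$, we obtain
$$\sigma^2T<4\sqrt{2n_0}<6\sqrt{n_0}\le3M.\tag{8}$$
Thus $2\Delta^2T\le6c_0^2M\le k$.

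Step 2 now gives regret at least $c_0\sigma T/144\ge c_0\Lambda_\rho(T)/288$, which is the second assertion.

Finally, suppose that $\rho(\lfloor T^{2/3}\rfloor)\le2T^{1/3}$. In the first case above, $\rho(n_0)\le2\sqrt{2n_0}$. In the second, (8) gives $\rho(n_0)^2<6n_0^{5/2}/T\le6n_0$. Either way $\sigma\le3/\sqrt{n_0}$, so $\Delta M\le9c_0\le1/4$. The construction therefore uses Step 3, with a fixed menu and a standard learner. □

**Remark 1.** *On these instances, losing the scale removes the whole benefit of pre-training, up to constants. The definition of $n_0$ gives $M\le3\sigma^2T$, so $k\le M+\Delta^2M^3\le4\sigma^2T$. The lower bound is therefore at least a constant times $\sqrt{kT}$, a rate that cold-started MOSS attains. Also, $\mu_\star-\hat\mu$ is orthogonal to $\hat\mu$. Hence $\kappa$ is exactly the coefficient of the projection of $\theta_\star$ on $\hat\mu$, which is the target of the estimator in [1] for a full-rank design and vanishing regularisation.*

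**Remark 2.** *Theorem 3 concerns comparison with the known-scale learner on the same instance. That learner performs well on $\mathcal I$, and we do not claim that it performs well throughout a ball around $\hat\mu$. There is no conflict with regret bounds of the form $\mathrm{poly}(d)\sqrt T$, because $d=k+4$ grows with $T$.*

## IV. Examples

### A. Common Regret Curves

The first term in (2) is nonincreasing in $n$, and the second is increasing. Balancing them subject to $n\le T^{2/3}$ gives Table I. By Theorems 2 and 3, each entry is the order of the best worst-case guarantee for $\kappa\in[1/2,1]$.

TABLE I: Regret with and without the scale.

| Known-scale curve $\rho(n)$ | Latent-scale regret |
|---|---|
| $2$ | $T^{3/5}$ |
| $2(1+\ln n)$ | $T^{3/5}(\ln T)^{1/5}$ |
| $2n^p$, with $0\le p\le1/2$ | $T^{(3-2p)/(5-4p)}$ |
| $2n^p$, with $1/2\le p\le1$ | $T^{(1+2p)/3}$ |
| $\min\{2n,R\}$, with $R\ge2$ | $\min\{T,\ R^{1/5}T^{3/5}+RT^{1/3}\}$ |

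For a bounded curve, an epoch of length about $T$ tries about $T^{1/5}$ scales for about $T^{2/5}$ rounds each. For large $T$, the lower bounds in the first three rows hold with the standard learners. The last row shows that a known-scale regret bound of $T^{2/3}$ at the horizon alone gives no sublinear guarantee once the scale is lost.

### B. Contexts That Are Not I.I.D.

The analysis in [1] allows general context sequences. Theorem 2 does not extend to them, even if the sequence is fixed and announced in advance. Curves are defined as before, with the sequence in place of $\mathcal D$.

**Proposition 4.** *Let $\kappa_0=1/2$. For all sufficiently large $T$, there are a fixed sequence of menus, a learner and a finite set of pairs $(\kappa,\mu_\star)$ with the following properties. The learner has curve $\rho\equiv2$ up to $T$ on every pair. Every algorithm that is not told $\kappa$ has $Reg(T)\ge T/20$ on some pair.*

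*Proof.* Put $M=\lfloor T^{1/3}\rfloor$, $s_j=(j-1)/M$, $b=\lceil\log_2T\rceil$ and $H=\lceil1024\,b\ln T\rceil$. Take orthonormal vectors $e$, $f_{i,l}$ and $g_y$, for $i\in[M]$, $l\in[b]$ and $y\in\{0,1\}^b$. Instance $(j,y)$ has $\kappa=1/(1+s_j)$ and
$$\mu_\star=\frac{1+s_j}4\Big(e+\frac1{\sqrt b}\sum_{l=1}^by_lf_{j,l}+g_y\Big),$$
which has norm at most 1.

The menus come in three phases, with contexts repeated as needed to keep $k$ fixed. The first $\lfloor T/4\rfloor$ rounds offer only $e$. Next, for each $l\in[b]$, there are $H$ rounds offering $f_{1,l},\dots,f_{M,l}$. The remaining rounds offer all the $g_y$. For large $T$, this last phase has at least $T/2$ rounds.

The learner $m_a$ decodes $j$ from its average reward in the first phase. It errs with probability $e^{-\Omega(T^{1/3})}$. In the second phase it pulls $f_{j,l}$, whose mean is either zero or a known value of at least $1/(8\sqrt b)$. Thresholding at half this value recovers $y_l$ with error probability at most $e^{-H/(512b)}\le T^{-2}$. It then pulls $g_y$. With probability at least $1-1/T$ every pull is optimal, so its expected regret is at most 2.

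Now take any algorithm without the scale, and draw $(j,y)$ uniformly. Couple its run with a run under the parameter $e/4$, using the same seed and noises. The two runs agree until the algorithm pulls $g_y$ or some $f_{j,l}$.

The run under $e/4$ is independent of $(j,y)$. It pulls some $f_{j,l}$ with probability at most $bH/M=o(1)$. It pulls $g_y$ in the first $\lfloor T/2\rfloor$ rounds of the last phase with probability at most $1/2$. If neither happens, each of those rounds costs $1/4$. The average regret is thus at least $(1-o(1))T/16$, which exceeds $T/20$ for large $T$. □

## V. Conclusions

We have determined how far recalibration can go towards the known-scale benchmark used in [1]. With i.i.d. contexts, bounded means, standard Gaussian noise and a scale in $[1/2,1]$, a known curve $\rho$ that holds at every scale yields worst-case regret of order $\Lambda_\rho(T)$. Short trials on a grid of scales attain this rate. In the hard instances, the scale is as informative as the location of the best arm, and $T$ free recalibration rounds do not improve the order of the regret. Without the i.i.d. assumption, no sublinear guarantee of this kind exists.

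Our algorithm needs $\rho$ as an input, and our lower bound lets the number of arms grow with the horizon. The best guarantees for an unknown curve, for a fixed number of arms, and for a separate scale on each arm are not settled here.

## References

[1] B. Oetomo, R. M. Perera, R. Borovica-Gajic, and B. I. P. Rubinstein, "Warm-starting contextual bandits under latent reward scaling," in *ICDM*, 2024.

[2] B. Oetomo, R. M. Perera, R. Borovica-Gajic, and B. I. P. Rubinstein, "Cutting to the chase with warm-start contextual bandits," in *ICDM*, 2021.

[3] C. Zhang, A. Agarwal, H. Daumé III, J. Langford, and S. Negahban, "Warm-starting contextual bandits: Robustly combining supervised and bandit feedback," in *ICML*, 2019.

[4] A. Cutkosky, C. Dann, A. Das, and Q. Zhang, "Leveraging initial hints for free in stochastic linear bandits," in *ALT*, 2022.

[5] W. C. Cheung and L. Lyu, "Online bandits with (biased) offline data: Adaptive learning under distribution mismatch," arXiv:2405.02594, 2024.

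[6] Z. Han, R. Lin, Z. Ding, and J. Zhang, "Direction-aware offline-to-online learning in linear contextual bandits," arXiv:2604.24016, 2026.

[7] H. Hadiji and G. Stoltz, "Adaptation to the range in $K$-armed bandits," *JMLR*, vol. 24, 2023.

[8] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a band of bandit algorithms," in *COLT*, 2017.

[9] A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, and C. Szepesvári, "Model selection in contextual stochastic bandit problems," in *NeurIPS*, 2020.

[10] Y. Kang, C.-J. Hsieh, and T. C. M. Lee, "Online continuous hyperparameter optimization for generalized linear contextual bandits," *TMLR*, 2024.

[11] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[12] H. Hadiji, "Polynomial cost of adaptation for X-armed bandits," in *NeurIPS*, 2019.

[13] K. Amin, M. Kearns, and U. Syed, "Bandits, query learning, and the haystack dimension," in *COLT*, 2011.

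[14] K.-S. Jun and C. Zhang, "Crush optimism with pessimism: Structured bandits beyond asymptotic optimality," in *NeurIPS*, 2020.

[15] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, pp. 48–77, 2002.

[16] S. Bubeck, V. Perchet, and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," in *COLT*, 2013.

[17] L. Li, W. Chu, J. Langford, and R. E. Schapire, "A contextual-bandit approach to personalized news article recommendation," in *WWW*, 2010.

[18] S. Agrawal and N. Goyal, "Thompson sampling for contextual bandits with linear payoffs," in *ICML*, 2013.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
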